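# A Short Proof of Natarajan's Theorem on Learning from Exercises

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Natarajan's "On Learning from Exercises": if the sets on which the operators of a problem are useful can be learned with one-sided error, then an efficient solver can be learned from unsolved instances of graded difficulty. We use the given set learner as a black box, once for each operator and each level of difficulty. A single inequality shows that its errors add from one level to the next. The proof needs no result from learning theory, and no probabilistic tool beyond the inequalities of Markov and Chebyshev.

## 1. Introduction

In [1], Natarajan carried Valiant's model of learning [2] over from recognizing sets to solving problems. His main result, Theorem 2 of [1], concerns a learner who is given exercises but no solutions. Consider a student of integration who can already do the integrals that take four steps. Faced with one that takes five, she tries each rule in turn and sees whether she can finish. Every success is an example of the proper use of a rule, and from such examples she can generalize.

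The proof in [1] makes this precise by a long route. A structure theorem from [3] converts the set learner into a procedure that finds least consistent sets. The proof then counts candidate solvers, amplifies the solver of the previous level, and compares the new solver with a hybrid of old and new. A final chain of inequalities passes from conditional distributions of exercises back to the distribution of instances.

We need none of these steps. We give the solver of the previous level just one attempt at each exercise and operator, and pass its successes to the set learner. An exercise then reaches the set learner with a weight that bounds the loss from leaving it out of the learned set. So the set learner's own guarantee already bounds the new error at each level.

The easy-to-hard scheme, the uniform choice among learned operators, and the estimation of lengths by a sample maximum all come from [1]. Learning a separate rule for each level and adding the errors is the method of Bagnell, Kakade, Ng and Schneider [4]; see also [5]. Their method assumes an approximate optimizer over policies. Our contribution is to show that a one-sided learner from positive examples does the job directly. Related models appear in [6], for solved instances, and in [7, 8], for exercises. The proof in [1] is the only earlier proof of the theorem known to us, though we have not been able to consult the full texts of [7, 8].

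In Section 2, we adapt the set learner to a source that sometimes returns nothing. In Section 3, we state and prove the theorem. Section 4, which the proof does not use, examines a time bound and a footnote in [1] that cannot be taken literally.

## 2. Learning From Trials

Let $F$ be a family of sets that is polynomial-time learnable with one-sided error, by an algorithm $L$. The definition is recalled in Appendix A. Let $q\ge2$ be an integer and put $\varepsilon=1/q$. Since $(1-\varepsilon)^{q^2}\le\exp(-q)\le\varepsilon$, we have the following fact.

$(*)$ An event of probability greater than $\varepsilon$ occurs at least once in $q^2$ independent attempts, except with probability at most $\varepsilon$.

**Defn:** A *trial* for a set $f$ is a randomized procedure $T$ that returns either a member of $f$ or the null symbol $\bot$. Its runs are independent and identically distributed.

```
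function LEARN(T, q)
begin
    run T q² times;
    if every run returns ⊥ then return the empty set;
    let z be the first string returned;
    run L with parameter q, answering each request for an
        example by a fresh run of T, with ⊥ replaced by z;
    return the set that L outputs;
end
```

**Lemma 1:** Let $T$ be a trial for $f\in F$. With probability at least $1-2\varepsilon$, LEARN returns a set $V\subseteq f$ such that $\Pr[T\text{ returns a string outside }V]\le\varepsilon$.

**Proof:** The empty set is a wrong answer only if $T$ returns a string with probability greater than $\varepsilon$. In that case, by $(*)$, the first exit is taken with probability at most $\varepsilon$. At the second exit, given $z$, the examples are independent draws from a distribution on $f$ that gives each string at least the probability that $T$ gives it. The guarantee of $L$ therefore yields the claim, except with probability $\varepsilon$. •

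## 3. Learning From Exercises

**Defn:** A *problem* $D=(G,O)$ consists of a goal predicate $G$ on binary strings and a set $O$ of $k$ operators from strings to strings. Its *specification*, of length $\ell$, gives polynomial-time programs for these. We write $t(r)$ for their total running time on inputs of length $r$, with the usual conventions that $t$ is nondecreasing and $t(r)\ge r$.

**Defn:** A *solution* of $x$ is a sequence of operators taking $x$ to a string $y$ with $G(y)=1$. Let $d(x)$ be the least length of a solution, or $\infty$ if $x$ is unsolvable. The *projection* of an operator $o$, and the set of operators *useful* on $x$, are
$$U(o)=\{x\mid 1\le d(x)<\infty,\ d(o(x))=d(x)-1\},\qquad O_x=\{o\mid x\in U(o)\}.$$

**Defn:** Draw $X$ from an unknown distribution $P$. If $d(X)=j<\infty$, put $X_j=X$, and for $i=j,\dots,1$ put $X_{i-1}=o(X_i)$, with $o$ chosen uniformly from $O_{X_i}$. If $X$ is unsolvable, put $X_0=X$. All other $X_i$ are $\bot$, and we set $|\bot|=0$ and $d(\bot)=\infty$. A call of EX$(i)$ performs this experiment afresh and returns only the *exercise* $X_i$.

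(This follows the text of [1], where EX$(i)$ is $i$ steps from the goal. The code displayed there interchanges the two parts of the solution.)

**Defn:** A *meta-algorithm* for a family $M$ of problems is a randomized algorithm $A$ with the following properties, for all $D\in M$ and all $P$.

(a) $A$ receives an integer $h\ge1$ and the specification of $D$, and may call EX.

(b) $A$ halts with probability one and outputs a randomized program $H$. The running times of $A$ and $H$ are bounded by a fixed polynomial in $\ell$, $h$, $m$ and $t(n)$. Here $m$ is the largest argument given to EX, and $n$ is the greatest length of an exercise received.

(c) With probability at least $1-1/h$, the set of instances on which $H$ fails has $P$-probability at most $1/h$. Here $H$ *fails on* $x$ if $x$ is solvable but $H$ solves it with probability less than $1/2$.

In [1], $n$ must also bound the strings along an optimal solution of each exercise, so our time bound for $A$ is at least as strict. The time bound for $H$ is discussed in Section 4.

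**Theorem 1 (Natarajan):** Suppose that the projections of all problems in $M$ lie in a family $F$ that is polynomial-time learnable with one-sided error. Then $M$ has a meta-algorithm.

**Proof:** We build a solver $H_i$ for the instances $i$ steps from the goal, using $H_{i-1}$ to find its training examples. The solvers depend on a length bound $b$ and on learned sets $V_i(o)$. Every run uses fresh random choices.

```
Algorithm H_i
input x;
begin
    if |x| > b then give up;
    if i = 0 then return the empty sequence if G(x) = 1, else give up;
    let W = {o | x ∈ V_i(o)};  if W is empty then give up;
    pick o uniformly from W and run H_{i-1} on o(x);
    if it returns σ then return o followed by σ, else give up;
end

Trial T_{i,o}
begin
    x ← EX(i);
    if x ≠ ⊥ and one run of H_{i-1} solves o(x) then return x;
    else return ⊥;
end

Meta-Algorithm A
input h, D = (G,O);
begin
  Stage 1:  --- choose the number of levels ---
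    for m = 1, 2, ... call EX(m) 64h³m² times, and stop at the
        first m where at most a fraction 1/(8h) of these are non-null;
    q ← 4h(k+1)m²;
  Stage 2:  --- choose the length bound ---
    call each of EX(0), ..., EX(m-1) q² times;
    b ← the greatest length returned;
  Stage 3:  --- learn ---
    for i = 1, ..., m-1 and each o ∈ O do V_i(o) ← LEARN(T_{i,o}, q);
  output H: "run H_0, ..., H_{m-1} on x; return the first solution found";
end
```

*What the stages achieve.* Put $\varepsilon=1/q$. We claim that, with probability at least $1-1/h$, the choices made by $A$ satisfy
$$\Pr[X_m\ne\bot]\le 1/(4h),\tag{1}$$
$$\Pr[|X_i|>b]\le\varepsilon\qquad(0\le i<m),\tag{2}$$
$$V_i(o)\subseteq U(o)\ \text{ and }\ \Pr[T_{i,o}\text{ returns a string outside }V_i(o)]\le\varepsilon\qquad(1\le i<m,\ o\in O).\tag{3}$$

Stage 1 ends with probability one. Indeed $\Pr[X_j\neq\bot]\to0$, so by Markov's inequality every late enough round stops with probability at least $1/2$. By Chebyshev's inequality, the fraction seen in round $j$ is more than $1/(8h)$ from its mean with probability at most $1/(4hj^2)$. Summing over $j$, (1) is violated with probability less than $1/(2h)$.

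For (2), let $r\ge0$ be least with $\Pr[|X_i|>r]\le\varepsilon$. Then $\Pr[|X_i|\ge r]>\varepsilon$, so by $(*)$ we have $b\ge r$ except with probability $\varepsilon$.

For (3), note that $H_{i-1}$ can return only true solutions of length $i-1$, whatever sets were learned. Hence $T_{i,o}$ is a trial for $U(o)$, and Lemma 1 applies conditionally on all that $A$ did earlier.

Given $m$, the chance that (2) or (3) is violated is thus at most $(2k+1)m\varepsilon\le1/(2h)$. This proves the claim.

*The errors add.* Fix an outcome of $A$ that satisfies (1)–(3). Let $s_i(x)$ be the probability that $H_i$ solves $x$, and let
$$e_i=\Pr[\,d(X_i)=i\text{ and }H_i\text{ does not solve }X_i\,].$$
By (2), $e_0\le\varepsilon$. Now let $1\le i<m$ and $d(x)=i$. If $|x|\le b$, then $H_i$ chooses uniformly from $W$, and $W\subseteq O_x$ by (3). Therefore, even if $W$ is empty,
$$s_i(x)\ \ge\ \frac1{|O_x|}\sum_{o\in W}s_{i-1}(o(x))\ \ge\ \frac1{|O_x|}\sum_{o\in O_x}s_{i-1}(o(x))-\sum_{o\notin W}s_{i-1}(o(x)).$$
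So, whatever the length of $x$,
$$1-s_i(x)\ \le\ \frac1{|O_x|}\sum_{o\in O_x}\bigl(1-s_{i-1}(o(x))\bigr)\ +\sum_{o:\,x\notin V_i(o)}s_{i-1}(o(x))\ +\ \mathbf 1[|x|>b].\tag{4}$$

Multiply (4) by $\Pr[X_i=x]$ and sum over all $x$ with $d(x)=i$. The left side becomes $e_i$. On the right:

- The first term becomes the probability that $X_i\ne\bot$ and $H_{i-1}$ does not solve $X_{i-1}$. This is at most $e_{i-1}$.
- The second becomes $\sum_o\Pr[T_{i,o}\text{ returns a string outside }V_i(o)]$. This is at most $k\varepsilon$ by (3).
- The third is at most $\varepsilon$ by (2).

Thus $e_i\le e_{i-1}+(k+1)\varepsilon$, and so $e_i\le m(k+1)\varepsilon=1/(4hm)$ for all $i<m$.

If $X$ is solvable, then either $X_m\ne\bot$, or $X=X_i$ with $i=d(X)<m$. Hence
$$\Pr[X\text{ is solvable and }H\text{ does not solve it}]\ \le\ \frac1{4h}+\sum_{i<m}e_i\ \le\ \frac1{2h}.$$
Each $x$ on which $H$ fails contributes at least $P(x)/2$ to the left side. These $x$ therefore have total probability at most $1/h$, which is (c).

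*Running time.* A run of $H_i$ makes at most $km$ membership tests and $m$ evaluations of the goal or an operator, all on strings of length at most $b\le n$. This bounds the time of $H$. A trial adds one call of EX and one operator applied to an exercise. Stages 1 and 2 make $O(h^3m^3+mq^2)$ calls of EX. Stage 3 calls LEARN at most $km$ times. The examples given to $L$ are exercises, so each such call uses a number of steps and trials polynomial in $q$ and $n$. This gives (b). •

## 4. On the Statement of the Theorem

**The time allowed to $H$.** In [1], $H$ is to run in time $t(r)^c$ on inputs of length $r$, for a fixed $c$. Our $H$ meets this bound for all large $r$, since its running time is bounded independently of $r$.

No solver can meet the bound for every $r$ without a further assumption. Take one operator, which increments a fixed-length binary counter, and let the goal be a string of ones. The only projection is the set of strings containing a zero, which is trivially learnable. But $P$ may be concentrated on $0^r$, whose shortest solution has $2^r-1$ steps. This is why (b) lets the time depend on solution length, as does the later definition in [6].

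When solutions are short, our proof does give the bound for every $r$. Suppose that $t$ is a known polynomial. Suppose also that, for a fixed $a$, optimal solutions of any $x$ have at most $t(|x|)^a$ steps and visit only strings $y$ with $t(|y|)\le t(|x|)^a$. Under (3) every move of every $H_i$ is optimal, so the solvers $H_i$ with $i\le d(x)$ finish on a solvable $x$ in time polynomial in $t(|x|)$. Our error bound uses only $H_{d(x)}$, so $H$ may be cut off at that time.

**The uniform choice in EX.** A footnote in [1] suggests, without proof, that each useful operator need only be chosen with inverse-polynomial probability. We prove the theorem for the uniform choice made in the definition. If a one-way permutation $\pi$ exists, the relaxed version is false, as follows.

For $v\in\{0,1\}^N$, define a problem on pairs $(u,w)$ with $|u|=N$, whose two operators append a bit to $w$. When $|w|\ge N^2$, write $w$ as $N$ blocks of $N$ bits followed by a suffix $p$, and let $y$ be the string of block majorities. The goal requires $|p|=N$, with $p=0^N$ if $\pi(y)=u$, and $\pi(p)=v$ otherwise.

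Each projection consists of all these pairs with $|w|<N^2$, together with those whose *type* $(\mathbf 1[\pi(y)=u],\,p)$ lies in a list of at most $2N$ types. The family of sets of this form is learnable with one-sided error, by memorizing the types seen.

Let $P$ choose $u$ uniformly, with $w$ empty. Within block $j$, let the source append the $j$th bit of $\pi^{-1}(u)$ with probability $2/3$. Except with exponentially small probability, it reaches $y=\pi^{-1}(u)$ and ends with $0^N$. We can therefore simulate the source efficiently, by choosing $\pi^{-1}(u)$ first. Yet any solution of a fresh instance reveals $\pi^{-1}(u)$ or $\pi^{-1}(v)$. A learner and solver running in time polynomial in $N$ would thus invert $\pi$ on one of two independent random strings with constant probability.

## 5. Conclusion

This paper derived Natarajan's theorem directly from the definition of learning with one-sided error. The argument rests on inequality (4), whose middle term averages to precisely the errors that the set learner is asked to control. The proof never requires the learned sets to belong to $F$, so the theorem also holds for learners that output other efficiently recognizable sets.

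## Appendix A

We recall the one definition that we need from [1, 3].

**Defn:** A family $F$ of sets of strings is *polynomial-time learnable with one-sided error* if some possibly randomized algorithm $L$ behaves as follows, for every $f\in F$ and every distribution $\mu$ on $f$.

(a) $L$ receives an integer $q$ and may request independent examples from $\mu$. Its time is bounded by a fixed polynomial in $q$ and the length of the longest example.

(b) With probability at least $1-1/q$, it outputs a program that recognizes a set $V\in F$ with $V\subseteq f$ and $\mu(f\setminus V)\le1/q$. The program's time is bounded by a fixed polynomial in the length of its input.

We represent learned sets by these programs. We always cut the programs off at their time bound, so that they are fast even when $L$ errs.

The proof also covers recognizers that are randomized with bounded error. Reduce the error of each test to $\varepsilon/k$ by majority vote. The right side of (4) then gains a term $\varepsilon$, which is absorbed by writing $k+2$ for $k+1$ in the choice of $q$.
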